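# The Mass Points of the Non-Coherent Memoryless Rayleigh Fading Channel Rebound by an Asymptotic Factor of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how the mass points of the capacity-achieving input of the memoryless Rayleigh fading channel move with the signal-to-noise ratio (SNR) $a$, under an average power constraint and without channel state information. At low SNR, the non-zero mass point has been observed to go down, reach a minimum and go up again. We show that every mass point of large index also rebounds, and that they all follow one curve. The $k$-th non-zero mass point $x_k(a)$ has a finite limit $x_k(\infty)$. As $k\to\infty$, it satisfies $x_k(a)\sim x_k(\infty)\,a/(a+A_k)$, uniformly over the SNR values at which a larger mass point exists, where $A_k$ is explicit up to one constant. We deduce that $x_k(a)\ge(\frac12-o(1))\,x_k(\infty)$ as $k\to\infty$, uniformly over all SNR values, and that $\frac12$ cannot be improved. We also express the high-SNR capacity through the Lambert function and a second constant, with error $O(1/(a\ln^2a))$.**

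## I. INTRODUCTION

When a wireless channel changes too quickly to be estimated, both ends must work without channel state information (CSI). For memoryless Rayleigh fading, Abou-Faycal, Trott and Shamai proved that the optimal input amplitude then has finitely many mass points, one of them at zero [1]. Their computations showed that the first non-zero mass point does not move monotonically with the signal-to-noise ratio (SNR). Rezki, Haccoun and Gagnon analyzed this behavior in [2]. From a truncated low-SNR expansion for on-off inputs, they obtained a relation between the location of this point and the SNR. Their relation places the minimum location at about $1.98$, reached at an SNR of $0.0582$. It does not say how far the point rises afterwards, or what the later mass points do.

Less is known outside the on-off regime. The capacity grows double-logarithmically [3], and Lapidoth and Moser determined it up to an additive $o(1)$ [4]. Favano, Barletta, Dytso and Kramer bounded the number, locations and probabilities of the mass points under average and peak constraints [5]. For the amplitude-constrained additive Gaussian channel, zero counting [6], [7] has recently been followed by the limiting density of the support [8], [9] and by a limit law near the boundary [8]. A density result of this kind would not answer our question. It would give only the leading order of $\ln x_k$, whereas the whole rebound changes $\ln x_k$ by a bounded amount.

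We work with the exact optimal input and obtain three results, which to our knowledge are new:

1) A proof that each mass point converges to a finite location as the SNR grows, together with a high-SNR capacity formula that reduces the $o(1)$ error of [4] to $O(1/(a\ln^2a))$.
2) A relation between the $k$-th mass point and the SNR which is asymptotically exact as $k\to\infty$, whenever this point is not the largest one.
3) A lower bound on the $k$-th mass point over all SNR values, which is tight as $k\to\infty$: the minimum location is asymptotically half of the final one.

Section II recalls the model and Section III studies the optimality condition. Section IV states the results, Section V discusses their scope, and Section VI concludes. The longer proofs are in the appendices.

## II. CHANNEL MODEL

The channel is

$$r(l)=h(l)s(l)+w(l),\qquad l=1,2,\dots\tag{1}$$

The fading $h(l)$ and the noise $w(l)$ are independent i.i.d. circular Gaussian sequences with variances $\sigma_h^2$ and $\sigma_w^2$. Neither end knows their values, and $E|s(l)|^2\le P$. With $x=|s|\sigma_h/\sigma_w$ and $y=|r|^2/\sigma_w^2$, the channel reduces to

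$$f_{y|x}(y|x)=\frac1{1+x^2}\exp\left[\frac{-y}{1+x^2}\right],\qquad E[x^2]\le a=\frac{P\sigma_h^2}{\sigma_w^2}.\tag{2}$$

Let $C(a)$ be its capacity in nats. We use the following facts from [1]. The mutual information is weakly continuous on the weakly compact set of inputs with $E[x^2]\le a$. The optimal input is unique and has mass points $0=x_0<x_1<\dots<x_n$, with probabilities $p_k$, where $n=n(a)\ge1$. If $f_y$ is its output density, there is a multiplier $\gamma\ge0$ such that

$$\gamma(x^2-a)+C(a)-\int_0^\infty f_{y|x}\ln\frac{f_{y|x}}{f_y}\,dy\ \ge0\tag{3}$$

for all $x\ge0$, with equality at the mass points. From [4] we use

$$C(a)=\ln\ln a-1-\gamma_E+o(1),\qquad a\to\infty,\tag{4}$$

where $\gamma_E$ is Euler's constant.

We put $\lambda_k=1/(1+x_k^2)$. For $k>n(a)$ we set $x_k=\infty$ and $\lambda_k=0$. The letters $c$ and $K$ denote positive constants, independent of $a$ and of all indices, which may change from line to line.

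## III. THE KUHN–TUCKER FUNCTION

Averaging (3) over the optimal input for another SNR $\tilde a$ gives $C(\tilde a)\le C(a)+\gamma(\tilde a-a)$. Since $C$ is unbounded and $C(a)\le\ln(1+a)$, it follows that $0<\gamma\le C(a)/a<1$. Averaging (3) over the optimal input for $a$ then gives $E[x^2]=a$.

We rescale the output density by $Z=\exp\{C(a)+1+\gamma_E-\gamma(1+a)\}$. Let $q_k=Zp_k\lambda_k$ and $\nu=\sum_kq_k\delta_{\lambda_k}$, and define

$$Q(y)=\sum_{k=0}^nq_ke^{-\lambda_ky},\qquad u(y)=\ln\big(ye^{\gamma y}Q(y)\big),\qquad U(s)=\int_0^\infty e^{-sy}u(y)\,dy.\tag{5}$$

For $\lambda=1/(1+x^2)$, we have $E[\ln y\,|\,x]=-\ln\lambda-\gamma_E$. Hence the left side of (3) equals $\lambda U(\lambda)$, and

$$U\ge0\ \text{ on }(0,1],\qquad U(\lambda_k)=0\ \ (0\le k\le n),\qquad U'(\lambda_k)=0\ \ (1\le k\le n).\tag{6}$$

Lemma 1 collects the consequences of (6) that hold at every SNR. Its first two parts adapt arguments used in [5]–[7].

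*Lemma 1:* The following hold for $a>0$.

1) We have $\lambda_n\le\gamma<\lambda_{n-1}$. The only positive zeros of $U$ are a simple zero at $1$ and double zeros at $\lambda_1,\dots,\lambda_n$.
2) The multiplier $\gamma$ is continuous and strictly decreasing in $a$, and tends to zero. Each $\lambda_k$ is continuous in $a$. The number $n(a)$ is bounded when $a$ is bounded, and tends to infinity with $a$.
3) For all $\lambda,y>0$,
$$\nu([0,\lambda])\le5\lambda,\qquad \tfrac12e^{-y}\le Q(y)\le5\min(1,1/y).\tag{7}$$
4) The number $\Pi=\gamma(1+a)Z$ satisfies
$$\int_0^\infty u(e^u-1)e^{-\gamma y}dy=\Pi-U(\gamma),\qquad 1\le\Pi\le\frac1{1-\gamma}.\tag{8}$$

*Proof:* See Appendix I. ■

## IV. THE OPTIMAL INPUT BEYOND LOW SNR

### *A. Non-coherent capacity and final locations of the mass points*

The two-sided bound in (8) becomes tight as $\gamma\to0$, and this determines the capacity accurately. As in [2], the lower branch $W(-1,\cdot)$ of the Lambert function appears.

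*Theorem 1:* There is a real constant $c_0$ such that, as $a\to\infty$,

$$C(a)=\ln\zeta+\frac1\zeta-1-\gamma_E+O\Big(\frac1{a\ln^2a}\Big),\qquad \zeta=-W\Big(-1,-\frac{e^{-c_0}}{1+a}\Big),\tag{9}$$

and $a\sim1/(\gamma\ln(1/\gamma))$. For each $k\ge1$, the limit $x_k(\infty)=\lim_{a\to\infty}x_k(a)$ exists and is finite.

*Proof:* See Appendix II. ■

In particular, the rise of $x_1$ described in [2] cannot continue without bound.

### *B. A relation between the mass points and the SNR*

We call an SNR value *critical* if $\lambda_n=\gamma$. At critical values, the probabilities can be eliminated from (6) up to a small error, which leaves equations for the locations alone.

*Lemma 2:* There is $\alpha>0$ such that, for every sufficiently large critical $a$, the numbers $t_i=-\ln(\lambda_i-\gamma/2)$, $0\le i\le n$, satisfy

$$\Phi_i:=\sum_{j\ne i}\frac2{\sinh(t_j-t_i)}=1+O(e^{-\alpha t_i}),\qquad 0\le i<n,\tag{10}$$

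uniformly in $a$ and $i$. Each interval $[t,t+1]$ with $t\ge0$ contains at most $K(1+t)$ of the $t_i$.

*Proof:* See Appendix III. ■

Solving (10), and interpolating between critical values, leads to the main result.

*Theorem 2:* There is a constant $\kappa>0$ for which the sequences

$$X_k=\kappa\,k^{-1/4}e^{\pi\sqrt{k/2}},\qquad A_k=\frac{X_k^2}{4\pi\sqrt{2k}}\tag{11}$$

have the following properties. As $a\to\infty$,

$$\gamma\sim4/X_{n(a)}^2,\qquad a\sim A_{n(a)}.\tag{12}$$

As $k\to\infty$, uniformly over all $a$ with $n(a)>k$,

$$x_k(a)=(1+o(1))\,X_k\,\frac a{a+A_k}.\tag{13}$$

*Proof:* See Appendix IV. ■

Letting $a\to\infty$ in (13) gives $x_k(\infty)\sim X_k$. As a by-product, inverting (12) gives $\pi\sqrt{2n(a)}=\ln a+2\ln\ln a+\text{const}+o(1)$.

### *C. A tight lower bound on the mass point locations*

We can now give, for large $k$, the counterpart of the minimum location and the corresponding SNR found in [2] for $k=1$.

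*Theorem 3:* As $k\to\infty$,

$$\min_{a>0}x_k(a)=\Big(\frac12+o(1)\Big)x_k(\infty),\tag{14}$$

and every SNR value attaining the minimum equals $(1+o(1))A_k$.

*Proof:* If $n(a)<k$, then $x_k=\infty$. Otherwise $a\to\infty$ with $k$, by Lemma 1. If $n(a)=k$, then $1+x_k^2\ge1/\gamma\sim X_k^2/4$. If $n(a)>k$, then $a\ge(1-o(1))A_k$ by (12), and (13) gives $x_k\ge(\frac12-o(1))X_k$. This proves the lower bound.

For large $k$, the continuous function $\lambda_k/\gamma$ vanishes for $a\le1$. It tends to infinity with $a$ by Theorem 1, so it equals one at some $a$. There $n(a)=k$ and $1+x_k^2=1/\gamma\sim X_k^2/4$. This value of $x_k$ is below $x_k(\infty)$, so the minimum is attained and (14) holds.

At a minimizer, either $n(a)=k$ and (12) applies, or (13) forces $a/(a+A_k)\to\frac12$. In both cases $a\sim A_k$. ■

## V. DISCUSSION

Theorems 2 and 3 describe the path of a mass point of large index. It comes down from infinity to about $X_k/2$ within an SNR range of relative width $o(1)$. It then follows the curve $X_ka/(a+A_k)$, and its energy rises by $6$ dB in total.

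Equation (10) explains this value. It describes repelling particles, each pushed by a unit force against a floor at $t_n$, in the spirit of Stieltjes' model for zeros of orthogonal polynomials [10, Sec. 6.7]. Near the floor, the particles are evenly distributed in the variable $\theta$ defined by $\lambda=\gamma\cosh^2(\theta/2)$, and raising the SNR increases each $\theta$ by the change in $\ln(1/\gamma)$. A particle that leaves the floor at $\lambda=\gamma_*$ therefore ends at $\lambda=\gamma_*/4$. Exponentials in $\sqrt k$, as in (11), are familiar from the approximation of $1/y$ by exponential sums and from rational approximation [11], [12]. Those results are not used here.

Three limitations should be noted. The constants $c_0$ and $\kappa$ are obtained as limits, and we do not evaluate them. Theorems 2 and 3 give no rebound factor for a fixed index such as $k=1$. Finally, (13) does not exclude oscillations of relative size $o(1)$, so we do not claim that the exact trajectory has only one local minimum.

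## VI. CONCLUSION

The rebound seen at low SNR recurs for every mass point of large index. After rescaling, the rising parts of these trajectories converge to a single rational curve. This yields a lower bound on their locations over all SNR values, with the asymptotically best constant $\frac12$. The same analysis gives the high-SNR capacity with error $O(1/(a\ln^2a))$.

## APPENDIX I: PROOF OF LEMMA 1

Zeros are always counted with multiplicity. We use Descartes' rule [13]: if a non-zero real measure has $m$ sign changes, its Laplace transform has at most $m$ real zeros inside its interval of convergence.

*Part 1.* As $s\to0$, we have $s^2U(s)\to\gamma-\lambda_n$. Thus $\lambda_n\le\gamma$ by (6). Let $m\le n$ be the number of $\lambda_k$ above $\gamma$. The function $u$ has the sign of $Q(y)-e^{-\gamma y}/y$, which is the Laplace transform of $\nu-\mathbf 1_{\lambda>\gamma}d\lambda$. This measure has $2m+1$ sign changes. Applying the rule twice, $U$ has at most $2m+1$ positive zeros. Since (6) supplies $2n+1$ zeros, $m=n$ and there are no others.

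*Part 3.* Inserting $Q(y)\ge\nu([0,\lambda_k])e^{-\lambda_ky}$ in $U(\lambda_k)=0$ gives $\nu([0,\lambda_k])\le e^{1+\gamma_E}\lambda_k\le5\lambda_k$. Integration by parts gives the upper bound on $Q$. Inserting $Q\le Q(0)$ in $U(1)=0$ gives $Q(0)\ge e^{\gamma_E-1}>\frac12$. Finally, $Q(y)\ge Q(0)e^{-y}$.

*Part 4.* We have $\Pi=\gamma\int yQ$ and $yQu'=(yQ)'+\gamma yQ$. Integrating by parts and using (6),

$$\Pi=\int yQu'=-\sum_kq_k\big[U(\lambda_k)+\lambda_kU'(\lambda_k)\big]=-q_0U'(1).$$

Also $\int ue^ue^{-\gamma y}=\int yQu=-\sum_kq_kU'(\lambda_k)=\Pi$, which is the identity in (8). Integrating $u\le e^u-1\le ue^u$ against $e^{-\gamma y}$ gives $0\le U(\gamma)\le(\Pi-1)/\gamma\le\Pi$. The bounds on $\Pi$ follow.

*Part 2.* Equality in (3) at $x_0$ and $x_1$ determines $\gamma$. Compactness, uniqueness and continuity of the concave function $C$ make the optimal input weakly continuous in $a$. Since $e^{-y}/(1+a)\le f_y\le1$, condition (3) passes to limits. Hence $\gamma$ is continuous, and $U$ varies continuously with $a$, locally uniformly on $\operatorname{Re}s>0$.

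Fix an SNR. Under a small change of it, weak convergence leaves at least one atom near each of $\lambda_0,\dots,\lambda_n$. Hurwitz's theorem and Part 1 allow at most one, and allow no other atom in any fixed compact subset of $(0,1]$. So each $\lambda_k$ is continuous.

Being a supergradient of $C$, the multiplier is non-increasing, and $\gamma\le C(a)/a\to0$. If two SNR values have the same multiplier, then (6) gives

$$0\le\int(u-\tilde u)(Q-\tilde Q)\,dy=-\int U\,d\tilde\nu-\int\tilde U\,d\nu\le0.\tag{15}$$

Thus $Q=\tilde Q$, and the two values coincide.

By (7), $|u|\le K+|\ln y|+y$, so the functions $U$ form a normal family. No limit vanishes identically, since $sU(s)\le\ln(5/s)+1/s$. Their number of zeros in a fixed interval $[\epsilon,1]$ is therefore bounded. By Part 1, $n(a)$ is bounded when $a$ is. Lastly, $C(a)\le\ln(n+1)$ and (4) give $n(a)\to\infty$. ■

## APPENDIX II: PROOF OF THEOREM 1

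We have $\ln Z=1+\gamma_E+\max_{\tilde a}\{C(\tilde a)-\gamma(1+\tilde a)\}$. The maximum is attained at $a$, which depends continuously on $\gamma$. Hence, by (8),

$$\frac{dZ}{d\gamma}=-(1+a)Z=-\frac\Pi\gamma=-\frac1\gamma+O(1).$$

Thus $Z=\ln(1/\gamma)+c_0+O(\gamma)$ for some constant $c_0$. From $1+a=\Pi/(\gamma Z)$ we obtain $a\sim1/(\gamma\ln(1/\gamma))$ and

$$Z-\ln Z=c_0+\ln(1+a)+O(\gamma).$$

The number $\zeta$ solves this equation without the error term, so $Z=\zeta+O(\gamma)$. Since $C=\ln Z+\Pi/Z-1-\gamma_E$, formula (9) holds with error $O(\gamma/Z)=O(1/(a\ln^2a))$.

Now let $\nu_\infty$ be a weak limit point of $\nu$ as $a\to\infty$. By (7), it has no atom at zero. Define $Q_\infty,u_\infty,U_\infty$ from it as in (5), with $\gamma=0$. Along the subsequence, $U\to U_\infty$ locally uniformly. So $U_\infty\ge0$ on $(0,1]$, and $U_\infty=0$ holds $\nu_\infty$-almost everywhere.

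Fatou's lemma and (8) give $\int u_\infty(e^{u_\infty}-1)\,dy\le1$. This has two consequences:

- Since $u(e^u-1)\ge c\min(u^2,|u|)$, we have $\int_1^\infty|u_\infty|\,dy/y<\infty$. By (7), the integrals in (15) then converge absolutely for any two limit points. So $\nu_\infty$ is unique.
- The support of $\nu_\infty$ is infinite, since otherwise $u_\infty(y)\to-\infty$ as $y\to\infty$.

By continuity, the cluster values of $\lambda_k(a)$ as $a\to\infty$ form an interval. Each is zero or a zero of the non-trivial analytic function $U_\infty$, so the interval is a single point. This point is not zero, since $\nu_\infty$ would then be supported on at most $k$ points. ■

## APPENDIX III: PROOF OF LEMMA 2

Let $a$ be critical and large. Put $L=\ln(1/\gamma)$, $b=\gamma/2$, $Y=10L/\gamma$ and $z_i=\lambda_i-b=e^{-t_i}$. Then $z_n=b$ and $z_i\ge\lambda_i/2$. Define

$$F=e^{-by}(e^u-1)=\sum_iq_iye^{-z_iy}-e^{-z_ny},\qquad G=e^{-by}u,$$

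$$R=F-G\ge0,\qquad \psi=\frac GF=\Big(\int_0^1e^{su}ds\Big)^{-1}.$$

Since $U(\gamma)=0$, (8) gives $\int F^2\psi=\Pi\in[1,2]$. We will write $\Phi_i-1$ as a ratio $z_iH'(z_i)/H(z_i)$, and bound its numerator from above and its denominator from below.

### *A. Decay of $u$*

The function $v=u-\ln y=\ln\sum_iq_ie^{-(\lambda_i-\gamma)y}$ is convex, with $-1\le v'\le0$. With (7), this gives $e^v\le K(\gamma+1/y)$. In the sector $|\arg y|\le\pi/3$, the entire function $E=e^u-1$ therefore satisfies $|E|\le K(1+\gamma|y|)$. In the same sector, $|F|\le|y|\,Q(\frac12\operatorname{Re}y)+1\le K$. Cauchy's estimates give, for $y>0$,

$$|F^{(m)}(y)|\le K_my^{-m},\qquad y^2|E''(y)|\le K(1+\gamma y).\tag{16}$$

By (16), $|F|$ stays above $|F(y)|/2$ on a subinterval of $[y,2y]$ of length $cy|F(y)|$. Also $\psi\ge\min(1,e^{-u})\ge c/(1+\gamma y)$. Hence $\int F^2\psi\le2$ implies $|F(y)|^3\le K(\gamma+1/y)$. It follows that $|E|\le Ky^{-1/3}$ on $[1,1/\gamma]$ and $|E|\le K\gamma^{1/6}$ on $[1/\gamma,L/(3\gamma)]$.

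Apply the two-constants theorem to $\xi\mapsto E(L\xi/\gamma)$ in the fixed domain $\{|\arg\xi|<\pi/3,\ |\xi|<30\}\setminus[\frac14,\frac13]$. The function is $O(L)$ throughout and $O(\gamma^{1/6})$ on the slit. So it is $O(L\gamma^c)$ on $[\frac13,20]$. Thus $|E|\le Ky^{-c}$ on $[1,2Y]$.

On this range $1+\gamma y\le K(1+\ln y)$. Taylor's formula with step $y^{1-c/2}$ and (16) then bound $y|E'|$ by a negative power of $y$ on $[1,Y]$. On bounded ranges of $y$, both $v$ and $v'$ are bounded. Consequently, for some $\delta\in(0,1)$,

$$|u|+y|u'|\le Ky^{-\delta},\qquad 1\le y\le Y.\tag{17}$$

On $(0,1]$, we have $|u-\ln y|\le K$ and $u'\ge0$. For $y\ge Y$, convexity and monotonicity of $v$ give $-Ky/Y\le u\le K+\ln(y/Y)$. There $|F|+|G|\le K(y/Y)e^{-5Ly/Y}\le Ky^{-2}$. Since $\psi\ge c$ on $(0,Y]$, we conclude that

$$\|F\|_2+\|G\|_2\le K,\qquad R\le\begin{cases}K(1+|\ln y|),&y\le1,\\ Ky^{-\delta}|F|+Ky^{-2},&y\ge1.\end{cases}\tag{18}$$

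### *B. An exact formula for $\Phi_i$*

Let a hat denote the Laplace transform, and put

$$\Theta(z)=\prod_{i=0}^n\Big(\frac{z-z_i}{z+z_i}\Big)^2,\qquad H(z)=\Theta(z)\hat F(-z)=\Theta(z)\Big[\sum_i\frac{q_i}{(z-z_i)^2}+\frac1{z-z_n}\Big].$$

Evaluating at $z_i$,

$$H(z_i)=\frac{q_i}{4z_i^2}\prod_{j\ne i}\Big(\frac{z_i-z_j}{z_i+z_j}\Big)^2.\tag{19}$$

For $i<n$, the bracket in $H$ has zero residue at $z_i$. Logarithmic differentiation therefore gives

$$\frac{z_iH'(z_i)}{H(z_i)}=-1+\sum_{j\ne i}\frac{4z_iz_j}{z_i^2-z_j^2}=\Phi_i-1.\tag{20}$$

The function $H$ belongs to the Hardy space of the right half-plane. Let $P_+$ be the orthogonal projection onto this space from $L^2$ of the imaginary axis, where $|\Theta|=1$. Since $\hat G(z)=U(z+b)$, (6) shows that the only singularity of $\Theta(z)\hat G(-z)$ in the left half-plane is a simple pole at $-z_0$. Thus

$$H(z)=\frac\beta{z+z_0}+P_+\big[\Theta(z)\hat R(-z)\big],\qquad|\beta|\le K\|G\|_2\le K.\tag{21}$$

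We use (21) to improve the decay of $R$. Suppose that $\|R\|_p\le K$ for some $p\in(1,2]$, as holds for $p=2$. Let $p'$ be the conjugate exponent. By the Hausdorff–Young inequality and M. Riesz's theorem on $P_+$, we have $\|\hat F\|_{p'}=\|H\|_{p'}\le K$ on the imaginary axis.

Fix an integer $m\ge4/\delta$. Take a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m-1$. For $y\ge1$, rescale it to width $\frac12y^{1-\delta/4}$ and convolve it with $F$. By (16), the result at $y$ differs from $F(y)$ by $O(1/y)$. By Fourier inversion and Hölder's inequality, it is $O(y^{-1/p+\delta/4})$.

Then (18) gives $R\le Ky^{-1/p-3\delta/4}$ for $y\ge1$. So $1/p$ can be increased by any amount up to $\delta/2$, as long as it stays below one. After a bounded number of steps $1/p=1-\delta/4$, and $R\le Ky^{-1-\delta/2}$ for $y\ge1$.

With $\alpha=\delta/4$, we now have $\int(1+y^\alpha)R\,dy\le K$. On the imaginary axis, write $\hat R(-z)=\hat R(0)/(1+z)+\rho(z)$. Then $\rho\in L^2$ and $|\rho(\mathrm i\omega)|\le K|\omega|^\alpha$. The first term contributes $\hat R(0)\Theta(z)/(1+z)$ to (21), and the derivative of this function vanishes at each $z_i$. The Cauchy formula for $P_+$ gives

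$$|z_iH'(z_i)|\le Kz_i+Kz_i\int_{-\infty}^\infty\frac{|\omega|^\alpha\,d\omega}{z_i^2+\omega^2}\le Kz_i^\alpha.\tag{22}$$

### *C. A comparison between weights*

Let $\mathcal E$ be the real span of the functions $e^{-z_iy}$ and $ye^{-z_iy}$, $0\le i\le n$. For $g\in\mathcal E$, let $\ell_i(g)$ be the value of $\Theta(z)\hat g(-z)$ at $z_i$. It is a positive multiple of the coefficient of $ye^{-z_iy}$ in $g$.

A *weight* is a positive continuous function $\phi$ on $(0,\infty)$, integrable at zero and of at most polynomial growth. Define $g_i^\phi\in\mathcal E$ by $\int g_i^\phi g\,\phi=\ell_i(g)$ for all $g\in\mathcal E$, and put $M_{ij}^\phi=\int g_i^\phi g_j^\phi\phi$. Then

$$M_{ii}^\phi=\max_{0\ne g\in\mathcal E}\frac{\ell_i(g)^2}{\int g^2\phi}.\tag{23}$$

For $\phi=1$, the map $g\mapsto\Theta(z)\hat g(-z)$ is an isometry onto the Laplace transforms of $\mathcal E$. In that space, $1/(z+z_i)$ represents evaluation at $z_i$. Hence

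$$M_{ij}^1=\frac1{z_i+z_j},\qquad \hat g_i^1(z)=\frac{\Theta(z)}{z_i-z}.\tag{24}$$

The next proof adapts the argument behind A. Markov's theorem on zeros of orthogonal polynomials [10, Sec. 6.12].

*Lemma 3:* All $M_{ij}^\phi$ are positive. If $\phi_1/\phi_0$ is monotone, then

$$\frac{M_{ij}^{\phi_1}}{M_{ij}^{\phi_0}}\ge\min_{m\in\{i,j\}}\frac{M_{mm}^{\phi_1}}{M_{mm}^{\phi_0}}.$$

*Proof:* We may assume $i\ne j$. The spaces $\mathcal E$, $\ker\ell_i$ and $\ker\ell_i\cap\ker\ell_j$ have dimensions $2n+2$, $2n+1$ and $2n$. They are Chebyshev spaces [13]: a non-zero element has fewer real zeros than the dimension. A non-zero function orthogonal to such a space has at least as many sign changes as the dimension.

So $g_i$ has exactly $2n+1$ zeros $y_m>0$, all simple, and it cannot lie in $\ker\ell_j$. Thus $M_{ij}\ne0$ for every weight. Positivity follows from (24) by continuity.

A non-zero combination of $g_i$ and $g_j$ has at least $2n$ sign changes and at most $2n+1$ zeros. It therefore has no multiple zero. Hence the Wronskian $g_jg_i'-g_ig_j'$ never vanishes on $(0,\infty)$. Its sign is constant in $y$ and along the path $\phi_\tau=(1-\tau)\phi_0+\tau\phi_1$.

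The function $\chi=\partial_\tau\ln\phi_\tau$ is monotone in $y$, in the same direction for all $\tau$. Suppose it is non-decreasing; the other case reverses the signs below. Since $\partial_\tau M_{ij}=-\int g_ig_j\chi\phi_\tau$,

$$\partial_\tau\ln\frac{M_{ij}}{M_{ii}}=-\int g_i\Big(\frac{g_j}{M_{ij}}-\frac{g_i}{M_{ii}}\Big)\chi\phi_\tau=-\sum_m\frac{g_j(y_m)}{M_{ij}}\int g_i\Lambda_m\chi\phi_\tau.$$

Here the function in parentheses lies in $\ker\ell_i$, and $\Lambda_m$ is the Lagrange basis of $\ker\ell_i$ at the points $y_m$.

The product $g_i\Lambda_m$ changes sign only at $y_m$, and $\int g_i\Lambda_m\phi_\tau=0$. Replacing $\chi$ by $\chi-\chi(y_m)$ shows that the last integral is a non-negative multiple of $g_i'(y_m)$. So the derivative is zero or has the sign opposite to the Wronskian. Exchanging $i$ and $j$ reverses the Wronskian. Therefore one of $M_{ij}/M_{ii}$ and $M_{ij}/M_{jj}$ is non-decreasing on $0\le\tau\le1$. ■

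### *D. A lower bound on $H(z_i)$*

Let $\phi(y)=\exp\int_0^y(\psi'/\psi)_+$. Then $\phi\ge1$, and both $\phi$ and $\phi/\psi$ are non-decreasing.

As a function of $u$, $\ln\psi$ has derivative in $(-1,0)$. Thus $\phi=1$ on $(0,1]$, and (17) gives $\phi(Y)\le K$. Since $u'\le1/y$, we have $(\psi'/\psi)_+\le\psi'/\psi+1/y$. Together with $\psi\le1+|u|$, this gives $\phi(y)\le Ky\psi(y)/Y\le K(y/Y)^2$ for $y\ge Y$. So both $\phi$ and $\psi$ are at most

$$K\big[1+(y/Y)^2+\ln_+(1/y)\big].$$

Put $S=\sum_j1/z_j$ and let $g=g_m^1$. On the imaginary axis $|\Theta'|\le4S$, so (24) gives $|\hat g'|\le5S|\hat g|$. By Plancherel's theorem, $\|yg\|_2\le5S\|g\|_2$. By the Cauchy–Schwarz and Hausdorff–Young inequalities,

$$\int_0^1g^2|\ln y|\,dy\le K\|g\|_4^2\le Kz_m^{-1/2}\le K\|g\|_2^2.$$

Let $B=K(1+S/Y)^2$. Testing (23) with $g$ yields $M_{mm}^\phi\ge M_{mm}^1/B$ and $M_{mm}^\psi\ge M_{mm}^1/B$. Also $M_{mm}^\phi\le M_{mm}^1$. Lemma 3, applied to $(1,\phi)$ and then to $(\phi,\psi)$, gives

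$$M_{0i}^\psi\ge B^{-2}M_{0i}^1\ge\tfrac12B^{-2}.$$

By (6), $G=F\psi$ is orthogonal to $\ker\ell_0$. Hence $F$ is a multiple of $g_0^\psi$, and $\int F^2\psi=\Pi$ identifies the factor as $\Pi/H(z_0)$. By (7) and (19), $0<H(z_0)\le K$. Therefore $H(z_i)=\ell_i(F)\ge cB^{-2}$ for all $i$.

It remains to bound $B$. From (7), (19) and $(1-s)/(1+s)\le e^{-2s}$, we obtain $H(z_n)\le Ke^{L-4bS}$. Thus

$$e^{4bS}\le Ke^L\big(1+bS/(5L)\big)^4.$$

This forces $bS\le KL$, and so $B\le K$. We conclude that $H(z_i)\ge c$, and (10) follows from (20) and (22).

Finally, (7) and (19) give $\prod_{j\ne i}\tanh^2\frac{t_i-t_j}2\ge ce^{-t_i}$. Each $t_j$ within distance one of $t_i$ contributes a factor at most $\tanh^2\frac12$. This proves the counting bound. ■

## APPENDIX IV: PROOF OF THEOREM 2

By Lemma 1, the critical values form a closed subset of $(0,\infty)$, and $n(a)$ is locally constant outside it. Since $n(a)\to\infty$, this set is unbounded. In Parts A–C below, $a\to\infty$ through critical values. Then $t_n=\ln(2/\gamma)\to\infty$, and each fixed $t_k$ converges by Theorem 1.

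### *A. A differential equation for the smoothed count*

Let $N(t)$ be the number of $t_i\le t$, and let $\sigma=\frac12(1+\tanh)$. Define

$$D(t)=\sum_i\operatorname{sech}(t-t_i),\qquad \mathcal N(t)=\frac1\pi\int_{-\infty}^tD,\qquad \mathcal S(t)=\sum_i\sigma(t-t_i).$$

Comparing term by term, $|\mathcal N-N|+|\mathcal S-N|\le KD$. Lemma 2 gives $D(t)\le Kt$ and $N(t)\le Kt^2$ for $t\ge1$.

For $i\ne j$,

$$\operatorname{sech}(t-t_i)\operatorname{sech}(t-t_j)=\frac{\tanh(t-t_i)-\tanh(t-t_j)}{\sinh(t_j-t_i)}.$$

Define $\Phi_n$ by the sum in (10), so that $\sum_{i=0}^n\Phi_i=0$. Summing the identity over $i\ne j$ gives $D^2=2\mathcal S'+2\sum_i\Phi_i\sigma(t-t_i)$. Lemma 2 gives $\sum_{i<n}|\Phi_i-1|\le K$, and hence $\Phi_n=-n+O(1)$. Therefore

$$D^2=2\mathcal S'+2\mathcal S-2(n+1)\sigma(t-t_n)+\sum_i\eta_i\sigma(t-t_i),\qquad\sum_i|\eta_i|\le K.\tag{25}$$

For $t\le t_n-1$, we have $\mathcal S-(n+1)\sigma(t-t_n)\ge cN(t)$. So $D^2\ge c\mathcal N-KD-K$ there. Each fixed $t_k$ converges, so there is a fixed $t_*\ge1$ at which $\mathcal N$ exceeds any prescribed constant for all large $a$. It follows that $\mathcal N'\ge c\sqrt{\mathcal N}$ on $[t_*,t_n-1]$. Hence

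$$\mathcal N(t)\asymp t^2\ \text{ on }[t_*,t_n],\qquad n\asymp t_n^2.\tag{26}$$

The first two derivatives of the right side of (25) are $O(D+n\operatorname{sech}^2(t-t_n))$. Since $D\ge\operatorname{sech}(t-t_n)$ and $|D'|\le D$, differentiating (25) once and twice gives

$$|D'|+|D''|\le K\big(1+ne^{-|t-t_n|}\big).$$

The ratio of the Fourier transforms of $\pi\sigma'$ and $\operatorname{sech}$ is

$$\frac{\pi\omega}2\coth\frac{\pi\omega}2=1+\omega^2\sum_{j\ge1}\frac2{\omega^2+4j^2}.$$

The last sum is the transform of $J(t)=-\frac12\ln(1-e^{-2|t|})$, and $\int Je^{|t|}dt<\infty$. Thus $\mathcal S'=\mathcal N'-\frac1\pi J*D''$ and $\mathcal S=\mathcal N-\frac1\pi J*D'$. For $t\le t_n$, equation (25) becomes

$$\pi^2\mathcal N'^2=2\mathcal N'+2\mathcal N+O\big(1+ne^{t-t_n}\big).$$

By (26), the error is $O(\varepsilon\mathcal N)$ on $[t_*,t_n]$, where $\varepsilon(t)=t^{-2}+e^{(t-t_n)/2}$. Put $T(s)=\pi\sqrt{2s}-\frac12\ln s$. When $t$ and $t_n-t$ exceed a suitable constant, solving the quadratic gives

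$$\pi\mathcal N'=\frac1\pi+\sqrt{2\mathcal N}\,(1+O(\varepsilon)),\qquad\frac d{dt}T(\mathcal N)=1+O(\varepsilon).\tag{27}$$

So $t-T(\mathcal N(t))$ varies by $O(1/s+e^{(s'-t_n)/2})$ on any interval $[s,s']$ of this range. For fixed $s$, $\mathcal N(s)$ converges as $a\to\infty$ by dominated convergence, since $t_k\ge c\sqrt k-K$. The Cauchy criterion now yields a real constant $c_1$ such that

$$t-T(\mathcal N(t))\to c_1\qquad\text{whenever }t\to\infty\text{ and }t_n-t\to\infty.\tag{28}$$

### *B. Points far from the largest one*

We remove the smoothing with the following fact. Consider positive measures $m_j$ and $m$ whose mass on $[s,s+1]$ is at most $K(1+|s|)$. If $\operatorname{sech}*m_j\to\operatorname{sech}*m$ pointwise, then $m_j\to m$ vaguely. Indeed, every limit point is tempered and has the same convolution as $m$, and the Fourier transform of $\operatorname{sech}$ has no real zero.

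In the regime of (28), equation (27) gives $D(t+s)\sim t/\pi$ for each fixed $s$. So $(\pi^2/t)\sum_i\delta_{t_i-t}$ tends to Lebesgue measure. The difference $N(t)-\mathcal N(t)$ is the sum, over the points $t_i-t$, of an odd and exponentially decaying function that is continuous away from zero. Hence $N(t)-\mathcal N(t)=o(t)$. Since $T'(\mathcal N)\asymp1/t$, taking $t=t_k$ gives

$$t_k=T(k)+c_1+o(1)\qquad\text{whenever }k\to\infty\text{ and }t_n-t_k\to\infty.\tag{29}$$

### *C. Points near the largest one*

For fixed $s$, Lemma 2, (25) and (26) give $D(t_n+s)^2=2n(1-\sigma(s))+O(\sqrt n)$. Also,

$$\int_0^\infty\operatorname{sech}(s+\ln\cosh\theta)\,d\theta=\frac\pi{\sqrt{1+e^{2s}}}=\pi\sqrt{1-\sigma(s)}.$$

So $(\pi/\sqrt{2n})\sum_i\delta_{t_i-t_n}$ tends to the image of Lebesgue measure on $\theta>0$ under $\theta\mapsto-\ln\cosh\theta$. Define $\theta_k\ge0$ by $\cosh\theta_k=e^{t_n-t_k}$. Uniformly for bounded $\theta_k$, we obtain $\theta_k=\pi(n-k)/\sqrt{2n}+o(1)$, that is,

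$$\theta_k=T(n)-T(k)+o(1).\tag{30}$$

Choose $k\to\infty$ with $\theta_k\to\infty$ so slowly that (30) still holds. Then $\theta_k=t_n-t_k+\ln2+o(1)$, and comparison with (29) gives

$$\ln(4/\gamma)=t_n+\ln2=T(n)+c_1+o(1).$$

This equation and (29) extend (30) to every sequence with $k\to\infty$ and $k\le n$.

Set $\kappa=e^{c_1/2}$, so that $X_k^2=e^{T(k)+c_1}$. Put $\mu_k=\lambda_k/\gamma$, which equals $\cosh^2(\theta_k/2)$. We have proved that, along critical values and for $n\ge k\to\infty$,

$$\gamma\sim\frac4{X_n^2},\qquad\sqrt{\mu_k}\sim\frac12\Big(\frac{X_n}{X_k}+\frac{X_k}{X_n}\Big).\tag{31}$$

### *D. Non-critical SNR values*

We compare two SNR values by counting zeros. A similar count appears in [8], where an optimal input is compared with its reflection.

*Lemma 4:* Let $a$ be critical, and suppose that $(a,\tilde a]$ contains no critical value. With tildes referring to $\tilde a$,

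$$\tilde\mu_{j+1}<\mu_j\quad(0\le j\le n),\qquad\mu_{j+1}<\tilde\mu_j\quad(0\le j<n).$$

*Proof:* The inequalities hold at $\tilde a=a$, and their terms are continuous. Suppose that they first fail at $\tilde a$. They then hold weakly, with at least one equality. Moreover $\tilde\mu_{n+1}\le1$, so $\tilde n\le n+1$.

Let $V(s)=\gamma U(\gamma s)-\tilde\gamma\tilde U(\tilde\gamma s)$. It is the Laplace transform of $u(y/\gamma)-\tilde u(y/\tilde\gamma)$, which has the sign of the Laplace transform of

$$m=\sum_i\frac{q_i}\gamma\delta_{\mu_i}-\sum_i\frac{\tilde q_i}{\tilde\gamma}\delta_{\tilde\mu_i}.$$

By Descartes' rule, $V$ has at most as many positive zeros as $m$ has sign changes. We show that it has more.

Call a support point *positive* if it is only a $\mu_i$, *negative* if it is only a $\tilde\mu_i$, and *shared* otherwise. The two largest points are $\mu_0<\tilde\mu_0$. By Lemma 1, $V<0$ at positive points and at $\tilde\mu_0$, while $V>0$ at the other negative points. Each shared point below $\mu_0$ is a multiple zero of $V$. The smallest point is $\tilde\mu_{\tilde n}<1=\mu_n$, which is negative. Since $s^2V(s)\to\tilde\mu_{\tilde n}-1<0$ as $s\to0$, there is a zero of $V$ below all support points.

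Take two consecutive unshared points below $\tilde\mu_0$, with $l$ shared points between them. Put $d=1$ if their signs differ and $d=0$ otherwise. Between them, $V$ has at least $2l+d$ zeros. The measure $m$ has at most $l+1$ sign changes there, and exactly $d$ if $l=0$. So there are at least as many zeros as sign changes, and strictly more if $l\ge1$ and $d=1$.

Now take the maximal run of consecutive shared points containing an equality. By the weak inequalities, a run with $\tilde\mu_{j+1}=\mu_j$ has a positive point just below it and a negative point just above it. For a run with $\mu_{j+1}=\tilde\mu_j$, these signs are reversed. There are two cases.

- If $\mu_0$ is not shared, the run gives a strict excess of zeros. The last sign change, between $\mu_0$ and $\tilde\mu_0$, is offset by the zero below all support points.
- If $\mu_0$ is shared, then $\mu_0=\tilde\mu_1$ ends a run of $l\ge1$ points between a positive point and $\tilde\mu_0$. There $V$ has at least $2l-1$ zeros and is negative at both ends, so it has at least $2l\ge l+1$ zeros. The zero below all support points gives the excess.

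Both cases contradict Descartes' rule. ■

Let $a$ be large and non-critical. Let $a_-<a<a_+$ be the adjacent critical values, and put $n_-=n(a_-)$. By Lemma 1, $n$ is the number of indices $j$ with $\mu_j>1$. Lemma 4 therefore gives $n(a)\in\{n_-,n_-+1\}$, and continuity gives $n(a_+)\le n_-+1$. Since $\gamma$ is monotone and $X_{k+1}/X_k\to1$, the first relation in (31) holds for all $a\to\infty$.

For $1\le k<n(a)$, Lemmas 1 and 4 give

$$\mu_{\min(k+1,\,n_-)}(a_-)\le\mu_k(a)\le\mu_{k-1}(a_-).$$

So the second relation in (31) holds along every sequence with $n(a)>k\to\infty$. By Lemma 1, any such sequence has $a\to\infty$. Hence

$$x_k\sim(\gamma\mu_k)^{-1/2}\sim\frac{X_k}{1+X_k^2/X_n^2}.\tag{32}$$

By Theorem 1, $a\sim1/(\gamma\ln(1/\gamma))\sim X_n^2/(4\pi\sqrt{2n})=A_n$, which completes (12). Finally, with $\xi=\sqrt{n/k}\ge1$,

$$\frac{A_k}{A_n}-\frac{X_k^2}{X_n^2}=\xi(\xi-1)e^{-\pi\sqrt{2k}\,(\xi-1)},$$

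which tends to zero uniformly in $\xi$ as $k\to\infty$. We may thus replace $X_k^2/X_n^2$ by $A_k/a$ in (32), and (13) follows. ■
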